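# ON THE CONDITIONING OF RANDOM SPIKES AND ARBITRARY SINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw a random set of spikes from the Fourier–Dirac dictionary of a finite abelian group of order $d$, and let an adversary who has seen the spikes choose a set of sines. Existing bounds on the conditioning of this subdictionary require the number of sines to be smaller than $d$ by logarithmic factors. This paper shows that the sines can fill all the remaining dimensions, provided that $\varepsilon d$ of them may be discarded and that $d$ has no prime factor below a threshold depending on $\varepsilon$. With overwhelming probability, the condition number is then bounded in terms of $\varepsilon$ alone, whatever the adversary does. Neither proviso can be removed.

For a general finite abelian group, the paper determines to within $\varepsilon d$ the numerical rank of *every* column submatrix of a Fourier matrix with randomly sampled rows. At this accuracy, only subgroups of bounded index cause a loss of rank. The proof combines a law of large numbers for singular values, uniform over all $2^d$ frequency sets, with a zero–one law on infinite groups. The latter also shows that Bernoulli sampling of $\mathbb Z^n$ at the Landau density almost surely determines all square-summable signals with any given measurable spectrum.

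The finite results are informative for sets of size proportional to $d$, and their constants are not explicit.

## 1. INTRODUCTION

Let $G$ be a finite abelian group of order $d$, with dual group $\widehat G$. The *Fourier matrix* $F$ is the unitary matrix with entries $\chi(x)/\sqrt d$, where $x\in G$ indexes the rows and $\chi\in\widehat G$ indexes the columns. Its columns are called *sines*, and the standard basis vectors are called *spikes*. Sets $T\subset G$ and $\Omega\subset\widehat G$ select a subdictionary $X$ of spikes and sines. Its conditioning is governed by the submatrix $F_{T\Omega}$, because

$$\|X^*X-I\|=\|F_{T\Omega}\|. \tag{1.1}$$

A signal built from $X$ can be separated into its spikes and sines only if the columns of $X$ are linearly independent. When $d$ is prime, a theorem of Chebotarëv settles this question. See [Tao05].

**Proposition 1.** *If $d$ is prime, then $\operatorname{rank}F_{T\Omega}=\min\{|T|,|\Omega|\}$ for all $T$ and $\Omega$. In particular, $X$ has linearly independent columns whenever $|T|+|\Omega|\le d$.*

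This statement is not stable. When $T$ and $\Omega$ are intervals, only $|T||\Omega|/d+o(d)$ singular values of $F_{T\Omega}$ exceed a fixed small threshold [EMT99].

Tropp obtained stable results in a partially random model, where the sines are arbitrary and the spikes are random [Tro08a, Thms. C and D]. In this model, $X$ is usually well conditioned when $|T|\le \mathrm cd$ and $|\Omega|\le \mathrm cd/\log d$. We ask what happens beyond the logarithm. Can one random set restore the full dimension count of Proposition 1 in a stable form? Can it do so when $\Omega$ is chosen with knowledge of $T$?

**1.1. Contributions.** Up to an error of $\varepsilon d$ dimensions, both answers are yes when $d$ has no small prime factor. For the other groups, we give a formula for the loss. No incoherence, regularity, or randomness is required of $\Omega$.

There are two difficulties. First, a union bound cannot handle all frequency sets, because there are $2^d$ of them and $T$ carries at most $d$ bits of randomness. Second, even for a fixed $\Omega$, the singular values obey no universal law from which the rank could be read off.

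**1.2. Outline.** Section 2 states the results, and Section 3 discusses earlier work. Section 4 collects the tools, including two technical theorems. Section 5 derives the results for finite groups, and Section 6 applies them to sparse representation. Sections 7–9 prove the technical theorems and the result for $\mathbb Z^n$.

## 2. BACKGROUND AND MAJOR RESULTS

**2.1. Background and notation.** We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The *numerical rank* $\operatorname{rank}_\delta M$ is the number of singular values of $M$ that are at least $\delta$.

Let $Q_T$ be the orthogonal projector onto the span of the spikes in $T$, and let $P_\Omega$ be the orthogonal projector onto the span of the sines in $\Omega$. The nonzero eigenvalues of $P_\Omega Q_TP_\Omega$ are the squares of the nonzero singular values of $F_{T\Omega}$. For a projector $P$, put $P^\perp=I-P$.

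A *random $m$-set* is uniformly distributed over the subsets of $G$ with $m$ elements. An event has *overwhelming probability* if its probability is at least $1-\mathrm Ce^{-\mathrm cd}$. These two constants may depend on $\varepsilon$, and on the function $h$ in Theorem C. They never depend on $G$ or $m$.

**2.2. Results on conditioning.** The first theorem is a stable counterpart of Proposition 1.

**Theorem A.** *For each $\varepsilon\in(0,1)$, there are $k\in\mathbb N$ and $\delta>0$ with the following property. Assume that $d$ has no prime factor less than or equal to $k$, and let $T$ be a random $m$-set. With overwhelming probability, every $\Omega\subset\widehat G$ with*

$$|\Omega|+|T|\le d$$

*has a subset $\Omega'$ with $|\Omega'|\ge|\Omega|-\varepsilon d$ such that the subdictionary formed from $T$ and $\Omega'$ satisfies*

$$\|X^*X-I\|\le 1-\delta .$$

To treat all groups, call a set $A\subset\widehat G$ *$k$-periodic* if it is a union of cosets of one subgroup of index at most $k$. The empty union is allowed. Define

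$$\rho_k(T,\Omega)=\min\{\operatorname{rank}F_{TA}+|\Omega\setminus A| : A\text{ is }k\text{-periodic}\}.$$

Clearly $\operatorname{rank}F_{T\Omega}\le\rho_k(T,\Omega)$. The terms in the minimum are simple to evaluate. For a $k$-periodic set, $P_A$ is a convolution supported on a subgroup $H\le G$ of order at most $k$. Thus $P_AQ_TP_A$ splits into blocks of size $|H|$, one for each coset of $H$.

Our main result says that this elementary bound is nearly attained, even by the numerical rank.

**Theorem B.** *For each $\varepsilon\in(0,1)$, there are $k\in\mathbb N$ and $\delta>0$ with the following property. Let $G$ be any finite abelian group, and let $T$ be a random $m$-set. With overwhelming probability,*

$$\rho_k(T,\Omega)-\varepsilon d\ \le\ \operatorname{rank}_\delta F_{T\Omega}\ \le\ \operatorname{rank}F_{T\Omega}\ \le\ \rho_k(T,\Omega)\qquad\text{for every }\Omega\subset\widehat G .$$

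Two cases deserve mention.

* If $d$ has no prime factor up to $k$, the only $k$-periodic sets are $\emptyset$ and $\widehat G$. Theorem B becomes
$$\operatorname{rank}_\delta F_{T\Omega}\ge\min\{|T|,|\Omega|\}-\varepsilon d\qquad\text{for every }\Omega. \tag{2.1}$$
* In any group, $\rho_k(T,\Omega)=|\Omega|$ when $\Omega$ has density at most $m/d$ in every coset of every subgroup of index at most $k$. Indeed, each $k$-periodic $A$ then satisfies $\operatorname{rank}F_{TA}\ge\operatorname{trace}(P_AQ_T)=m|A|/d\ge|\Omega\cap A|$.

**2.3. A uniform law for the singular values.** The next result explains why the adversary gains almost nothing from seeing $T$.

**Theorem C.** *Fix $\varepsilon>0$ and a continuous function $h:[0,1]\to\mathbb R$. Let $G$ be any finite abelian group, and let $T$ be a random $m$-set. With overwhelming probability,*

$$\max_{\Omega\subset\widehat G}\big|\operatorname{trace}h(P_\Omega Q_TP_\Omega)-\mathbb E\operatorname{trace}h(P_\Omega Q_TP_\Omega)\big|\le\varepsilon d .$$

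**2.4. A result for infinite groups.** On an infinite group, the error term disappears. A *Bernoulli set* of density $p$ contains each element independently with probability $p$. For a subset of a compact dual group, $|\cdot|$ denotes normalized Haar measure.

**Theorem D.** *Let $\Gamma$ be a countable torsion-free abelian group other than $\{0\}$, such as $\mathbb Z^n$. Fix a measurable set $\Omega\subset\widehat\Gamma$, and let $T\subset\Gamma$ be a Bernoulli set of density $p\in(0,1)$. If $p\ge|\Omega|$, then almost surely no nonzero $f\in\ell_2(\Gamma)$ with spectrum in $\Omega$ vanishes on $T$. If $p<|\Omega|$, then almost surely such a function exists.*

**2.5. Sharpness and limitations.** Small prime factors must be excluded from Theorem A. Suppose that $q\ge2$ divides $d$, and let $\Omega$ be a subgroup of index $q$. Its sines span the functions that are constant on the cosets of a subgroup $H\le G$ of order $q$. Take $|T|=d-d/q$. For large $d$, about a fraction $(1-1/q)^q\ge1/4$ of the cosets lie inside $T$, and each of them gives a linear dependence. So $k$ must be at least of order $1/\varepsilon$.

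Discarding sines is necessary even for prime $d$. Let $\Omega$ consist of the $\lfloor d/3\rfloor$ frequencies nearest zero, and take $|T|=\lfloor d/3\rfloor$. Given $\delta$, a binomial bump of suitable fixed length has all but a fraction $\delta/2$ of its energy in $\Omega$. Typically, $T$ supports $\mathrm c(\delta)d$ disjoint translates of this bump. By taking the trace of $P_\Omega^\perp$ on their span, we find $\mathrm c(\delta)d/2$ singular values of $F_{T\Omega}$ above $1-\delta$. Discarding one sine removes at most one of them.

Our proof uses compactness, so it gives no explicit values for $k$ and $\delta$. It also relies on the group structure, and we make no claim about other pairs of bases.

## 3. RELATED WORK

**3.1. Results from sparse approximation.** The closest precedent is the partially random model of [Tro08a], where $\Omega$ is fixed before $T$ is drawn. The restricted isometry property gives bounds that hold for all $\Omega$ at once, but only when $|\Omega|\le d/\operatorname{polylog}d$ [CT06, RV08, HR17]. When both sets are random, their sizes may be proportional to $d$ [Tro08b]. A recent theorem on $\ell_1$ recovery at linear sparsity also takes both sets to be random [CZJ+26]. All these results hold without discarding columns, so ours do not imply them. Our theorems cover arbitrary sets of proportional size, where such conclusions are false.

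The paper [Tro08a, Prop. 3] quotes from [CR06] a bound that allows an arbitrary $\Omega$ and a random $T$ with $|\Omega|+|T|\le\mathrm cd/\sqrt{\log d}$. It remarks that its own methods do not reach this bound. In the form quoted, the bound cannot hold. In the first example of Section 2.5, take $d$ and $q$ to be powers of two, with $q$ a large multiple of $\sqrt{\log d}$, and now let $|T|=d/q$. A Bernoulli set of density $1/(2q)$ contains a coset of $H$ with probability $1-(1-(2q)^{-q})^{d/q}\to1$. The same is then true of $T$, and $X$ is singular.

Meshulam extended Proposition 1 to an uncertainty inequality for all finite abelian groups [Mes06]. Subgroups govern that inequality too, but it concerns exact supports and worst-case pairs of sets.

**3.2. Results from random matrix theory and sampling.** When both sets are random, the singular values of $F_{T\Omega}$ follow the MANOVA law [Far11]. The same law holds for fixed projectors that are sufficiently incoherent [Kun23]. We know of no earlier law of large numbers that is uniform over all frequency sets.

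The density $|\Omega|$ in Theorem D is the one in Landau's necessary condition for stable sampling [Lan67]. Lyons constructed random uniqueness sets of this density from a determinantal process adapted to $\Omega$ [Lyo03]. Olevskii and Ulanovskii constructed special deterministic sets that serve for large classes of spectra [OU08]. Theorem D shows that independent coin flips suffice for each spectrum.

**3.3. Sources of the methods.** Section 7 sparsifies by random sampling, which is Maurey's empirical method as used in [RV08]. The idea that a map predictable from a small sample has a small image comes from the Katz–Trevisan bound for locally decodable codes [KT00].

Combining a zero–one law with a dimension count follows the pattern of [KKM+17]. Inserting zeros with a multiplier of small bandwidth is a classical device in sampling theory.

Section 9 uses ultraproducts of abelian groups, in the spirit of [Sze12]. It also uses the principle that a bounded polynomial of low degree essentially depends on few variables [DFKO07, FHKL16].

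## 4. THE TOOLBOX

**4.1. Sampling models.** Take a Bernoulli set of density $m/d$, and add or delete random elements until it has $m$ elements. The result is a random $m$-set. The number of alterations has mean at most $\sqrt d$, and it exceeds $td$ with probability at most $2e^{-2t^2d}$.

One alteration changes the rank and the numerical rank of $F_{T\Omega}$ by at most one. It changes $\operatorname{trace}(P_\Omega Q_T)^j$ by at most $j$. We may therefore prove our estimates in the Bernoulli model.

**4.2. Key technical results.** The first theorem is proved in Section 7.

**Theorem 2 (Uniform Moments).** *Fix $j\in\mathbb N$, and let $T\subset G$ be a Bernoulli set of density $p$. As $d\to\infty$, uniformly in $G$ and $p$,*

$$\mathbb E\max_{\Omega}\big|\operatorname{trace}(P_\Omega Q_T)^j-\mathbb E\operatorname{trace}(P_\Omega Q_T)^j\big|=o(d).$$

The second is proved in Sections 8 and 9.

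**Theorem 3 (Mean Rank).** *For each $\varepsilon>0$, there are $k$ and $\delta>0$ with the following property. For all $G$, $\Omega$, and $p$, there is a $k$-periodic set $A$ such that a Bernoulli set $T$ of density $p$ satisfies*

$$\mathbb E\operatorname{rank}_\delta F_{T\Omega}\ \ge\ \mathbb E\operatorname{rank}F_{TA}+|\Omega\setminus A|-\varepsilon d .$$

We also need two known results.

**Proposition 4 (Maurey–Pisier [Pis86, Thm. 2.2]).** *Let $f$ be a continuously differentiable Lipschitz map from $\mathbb R^d$ to a finite-dimensional normed space. Let $g$ and $g'$ be independent standard Gaussian vectors. For $q\ge1$,*

$$\mathbb E\|f(g)-\mathbb Ef(g)\|^q\le(\pi/2)^q\;\mathbb E\Big\|\sum\nolimits_xg'_x\,\partial_xf(g)\Big\|^q .$$

By monotone convergence, this inequality also applies to the supremum of a separable family of scalar functions.

**Proposition 5 (Restricted Invertibility [SS12]).** *Let $L$ be a nonzero matrix with $N$ columns, and let $t\in(0,1)$. Some submatrix of $\lfloor t^2\|L\|_{\mathrm F}^2/\|L\|^2\rfloor$ columns has least singular value at least $(1-t)\|L\|_{\mathrm F}/\sqrt N$.*

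The proof in [SS12] applies without change to complex matrices.

## 5. FINITE GROUPS

**5.1. Proof of Theorem C.** Work first with a Bernoulli set. The maximum in Theorem 2 changes by at most $j$ when one element of $T$ is altered. By the bounded differences inequality, it is smaller than any fixed multiple of $d$ with overwhelming probability.

Section 4.1 transfers this statement to random $m$-sets, which proves the theorem for polynomials. For general $h$, approximate uniformly by a polynomial to within $\varepsilon/4$. ∎

**5.2. Proof of Theorem B.** Only the first inequality needs proof, and we may assume that $d$ is large. Take $k$ and $\delta_0\le1$ from Theorem 3 with error $\varepsilon/4$. By Section 4.1, that theorem holds for random $m$-sets with error $\varepsilon/2$.

For $k$-periodic $A$, the diagonal blocks of $P_AQ_TP_A$ come from a finite list that depends only on $k$. After decreasing $\delta_0$, we may assume that every nonzero singular value of every such $F_{TA}$ is at least $\delta_0$.

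Choose a continuous $h$ with $\mathbf 1_{[\delta_0^2,1]}\le h\le\mathbf 1_{[\delta_0^2/4,1]}$. Then

$$\operatorname{rank}_{\delta_0}F_{T\Omega}\le\operatorname{trace}h(P_\Omega Q_TP_\Omega)\le\operatorname{rank}_{\delta_0/2}F_{T\Omega},$$

and the trace equals the rank for $k$-periodic sets.

Suppose that the event of Theorem C occurs with error $\varepsilon/4$. Given any $\Omega$, let $A$ be the set supplied by Theorem 3. Applying the event first to $\Omega$ and then to $A$ gives

$$\operatorname{rank}_{\delta_0/2}F_{T\Omega}\ \ge\ \mathbb E\operatorname{rank}F_{TA}+|\Omega\setminus A|-\tfrac34\varepsilon d\ \ge\ \rho_k(T,\Omega)-\varepsilon d .\qquad∎$$

**5.3. Proof of Theorem A.** We may assume that $\varepsilon d\ge3$, and we need only consider $|\Omega|>\varepsilon d$. The set $U=G\setminus T$ is random, and $|U|\ge|\Omega|$. Apply (2.1) to $U$ with error $\varepsilon/3$, and call the resulting threshold $\delta_1$. Then

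$$r:=\operatorname{rank}_{\delta_1}F_{U\Omega}\ge|\Omega|-\varepsilon d/3\ge\tfrac23|\Omega| .$$

Let $L$ be the projector in $\mathbb C^\Omega$ onto the $r$ leading right singular vectors, so that $\|F_{U\Omega}z\|_2\ge\delta_1\|Lz\|_2$ for all $z$. Proposition 5 with $t^2=1-\varepsilon/3$ gives a set $\Omega'\subset\Omega$ such that

$$|\Omega'|\ge r-\varepsilon d/3-1\ge|\Omega|-\varepsilon d,\qquad \sigma_{\min}(F_{U\Omega'})\ge\delta_2:=\delta_1(1-t)\sqrt{2/3}.$$

Since $F$ is unitary, $\|F_{T\Omega'}\|^2\le1-\delta_2^2$. By (1.1), we may take $\delta=\delta_2^2/2$. ∎

## 6. APPLICATION: SPARSE REPRESENTATION

Theorem 13 of [Tro08a] shows that a random combination of sufficiently few, well-conditioned columns has no other equally sparse representation. The next result is a version for partial Fourier dictionaries. It tolerates noise and allows an arbitrary support whose size is close to the number of rows. In exchange, it identifies the support only approximately.

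**Theorem 6.** *For each $\varepsilon\in(0,1)$, there are $k$ and $\gamma>0$ such that the following holds when $d$ has no prime factor up to $k$. With overwhelming probability, a random $m$-set $T$ has this property. Let $\Omega$ be any set with $|\Omega|\le m-\varepsilon d$, and let $s=F_{T\Omega}z$, where $z$ is a standard complex Gaussian vector. Except with probability $2^{-d}$ over $z$, every set $\Omega'$ with*

$$|\Omega'|\le|\Omega|\qquad\text{and}\qquad\operatorname{dist}(s,\operatorname{range}F_{T\Omega'})\le\gamma\sqrt d$$

*satisfies $|\Omega\setminus\Omega'|<\varepsilon d$.*

In particular, suppose that noise of norm at most $\gamma\sqrt d/2$ is added to $s$. A best $|\Omega|$-term approximation of the data still finds all but $\varepsilon d$ of the active columns.

*Proof.* Suppose that (2.1) holds with error $\varepsilon/2$. Fix $\Omega'$ with $|\Omega'|\le|\Omega|$ and $|\Omega\setminus\Omega'|\ge\varepsilon d$. Then

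$$\operatorname{rank}_\delta F_{T,\Omega\cup\Omega'}\ge|\Omega'|+\varepsilon d/2 .$$

Let $\Pi$ project onto the orthogonal complement of $\operatorname{range}F_{T\Omega'}$. It annihilates the columns in $\Omega'$, and its kernel has dimension at most $|\Omega'|$. Hence $\Pi F_{T\Omega}$ has $j\ge\varepsilon d/2$ singular values that are at least $\delta$. Bounding the Gaussian density by its maximum,

$$\mathbb P\{\|\Pi s\|_2\le\gamma\sqrt d\}\le\frac{(\gamma^2d/\delta^2)^j}{j!}\le\Big(\frac{2e\gamma^2}{\varepsilon\delta^2}\Big)^{j}.$$

For small $\gamma$, the right-hand side is at most $4^{-d}$. Sum over the at most $2^d$ choices of $\Omega'$. ∎

## 7. UNIFORM CONCENTRATION OF TRACES

This section proves Theorem 2. By Proposition 4, it suffices to show that the gradient of the trace ranges over a set of small Gaussian width as $\Omega$ varies. We predict this gradient from a small sample of the frequencies. The prediction is accurate if certain shorter products have few large entries between the time and frequency bases. That property follows from the same argument by induction.

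**7.1. Words.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ with bounded derivative. Let $g$ be a standard Gaussian vector indexed by $G$, and put $D=\operatorname{diag}(\psi(g_x))$.

A *filter* is a matrix $\Lambda=F\operatorname{diag}(\omega)F^*$ whose *symbol* satisfies $\|\omega\|_\infty\le1$. Let $\mathcal W_j$ be the family of *words*

$$W=D^{a_0}\Lambda_1D^{a_1}\cdots\Lambda_jD^{a_j},\qquad a_i\in\{0,1\}.$$

The filters and exponents are deterministic labels, and each word is a function of $g$. The families $\mathcal W_j$ increase with $j$ and are closed under adjoints. A sum over $W=W'DW''$ runs over the occurrences of $D$ in $W$. In this section, $d\ge2$ and constants may depend on $j$ and $\psi$.

For a $d\times d$ matrix, define

$$\|M\|_\diamond=\Big(\frac1d\sum\nolimits_{x,y}|M_{xy}|^4\Big)^{1/4}.$$

Then $d^{-1/2}\|\operatorname{diag}M\|_2\le\|M\|_\diamond\le\|M\|$. Our induction concerns

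$$\theta_j(g)=\sup_{W\in\mathcal W_j}\|WF\|_\diamond\in[d^{-1/4},1].$$

Note that $\theta_0=d^{-1/4}$.

**Lemma 7.** *Let $N$ be diagonal, with independent centered entries that satisfy $\mathbb E|N_{zz}|^4\le b^4$. For fixed matrices $M$ and $M'$,*

$$\mathbb E\|MNM'\|_\diamond^4\le3b^4\min\{\|M\|_\diamond\|M'\|,\ \|M\|\,\|M'\|_\diamond\}^4 .$$

*Proof.* Expanding the fourth power gives

$$\mathbb E|(MNM')_{xy}|^4\le3b^4\Big(\sum\nolimits_z|M_{xz}|^2|M'_{zy}|^2\Big)^2 .$$

The matrix $(|M'_{zy}|^2)$ has row and column sums at most $\|M'\|^2$, so its spectral norm is at most $\|M'\|^2$. Summing over $x$ and $y$ gives the first bound. The second follows by taking adjoints. ∎

**7.2. A covering estimate.** In this subsection, fix $g$ and $j\ge1$. Put $\theta=\theta_{j-1}(g)$ and $\eta=\theta^{1/(4j)}$. Observe that $\eta d\ge1$.

**Lemma 8.** *Let $Z$ be a fixed matrix with $\|Z\|\le1$. In the norm $\|\cdot\|_\diamond$, the set $\{W_1ZW_2^*:W_1,W_2\in\mathcal W_j\}$ can be covered by $\exp(\mathrm C\eta d\log d)$ balls of radius $\mathrm C\sqrt\theta$.*

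*Proof.* Round the real and imaginary parts of each symbol toward zero, to multiples of $1/d$. This moves the product by at most $\mathrm C/d$.

Next, sparsify the $2j$ symbols independently. Each coordinate is multiplied by $1/\eta$ with probability $\eta$ and is otherwise set to zero. Treat the filters of $W_1$ one at a time, from right to left, and then do the same for $W_2$.

A step in $W_1$ changes the product by a matrix $(W'F)NM$. Here $W'\in\mathcal W_{j-1}$ is the part of $W_1$ to the left of the current filter, and it has not yet been sparsified. The diagonal matrix $N$ has independent centered entries bounded by $1/\eta$. The matrix $M$ is independent of $N$, and $\|M\|\le\eta^{-(2j-1)}$. A step in $W_2$ changes the product by the adjoint of a matrix of the same form.

By Lemma 7, the expected total error is at most $\mathrm C\eta^{-2j}\theta=\mathrm C\sqrt\theta$. The expected number of retained coordinates is $2j\eta d$. By Markov's inequality, some outcome keeps both quantities within three times these bounds.

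The resulting matrix is specified by the exponents, together with the positions and values of at most $6j\eta d$ coordinates. There are at most $\exp(\mathrm C\eta d\log d)$ such specifications. ∎

We use the covering in the following way. Suppose that a set $V\subset\mathbb C^G$ lies in the Euclidean ball of radius $\sqrt d$ and is covered by $\exp(\mathrm C\eta d\log d)$ Euclidean balls of radius $\mathrm C\sqrt{\theta d}$. Choose a point of $V$ in each ball that meets $V$. Apply the bound for a maximum of Gaussians to these points and the Cauchy–Schwarz inequality to the remainders. This yields

$$\frac1d\,\mathbb E_{g'}\sup_{v\in V}\Big|\sum\nolimits_xg'_x\psi'(g_x)v_x\Big|\le\mathrm C\big(\sqrt{\eta\log d}+\sqrt\theta\big)\le\mathrm C\,\theta^{1/(8j)}\sqrt{\log d}. \tag{7.1}$$

**7.3. The induction.**

**Lemma 9.** *For each $j$, there is $c_j>0$ such that $\mathbb E\theta_j\le\mathrm Cd^{-c_j}$.*

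*Proof.* The case $j=0$ is known, so let $j\ge1$. Multiplication on the left by $D$ cannot increase $\|\cdot\|_\diamond$. We may therefore restrict attention to words with $a_0=0$. Put $\Psi_W=\|WF\|_\diamond^4$.

*The mean.* The law of $g$ is translation invariant, so $\mathbb EW$ commutes with translations. It is therefore a filter, and $\|(\mathbb EW)F\|_\diamond\le d^{-1/4}$. The derivative of $WF$ in the direction $g'$ is

$$\sum_{W=W'DW''}W'\operatorname{diag}\big(g'_x\psi'(g_x)\big)\,W''F .$$

Since $a_0=0$, each $W''$ belongs to $\mathcal W_{j-1}$. Proposition 4 with $q=4$ and Lemma 7 give

$$\mathbb E\Psi_W\le\mathrm C\,\mathbb E\theta_{j-1}^4 . \tag{7.2}$$

*The fluctuation.* Let $Y_W$ be the matrix with entries $|(WF)_{xy}|^2(WF)_{xy}$. Its absolute row and column sums are at most one, so $\|Y_W\|\le1$. Differentiation gives

$$\partial_x\Psi_W=\frac4d\,\psi'(g_x)\sum_{W=W'DW''}\operatorname{Re}\,(W''FY_W^*W')_{xx}. \tag{7.3}$$

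For complex numbers, $\big||a|^2a-|b|^2b\big|\le3\max\{|a|,|b|\}^2|a-b|$. Combined with Cauchy–Schwarz, this shows that any two words satisfy

$$d^{-1/2}\|Y_W-Y_{\widetilde W}\|_{\mathrm F}\le\mathrm C\|WF-\widetilde WF\|_\diamond . \tag{7.4}$$

Fix $g$, and apply Lemma 8 with $Z=F$ and $W_2=I$. By (7.4), there are $\exp(\mathrm C\eta d\log d)$ words $\widetilde W$ such that every $Y_W$ is within Frobenius distance $\mathrm C\sqrt{\theta d}$ of some $Y_{\widetilde W}$. Replacing $Y_W$ by $Y_{\widetilde W}$ moves the vector $\operatorname{diag}(W''FY_W^*W')$ by at most the same distance.

For each $\widetilde W$, apply Lemma 8 again, with $Z=FY_{\widetilde W}^*$. We conclude that the diagonals in (7.3) form a set to which (7.1) applies. Proposition 4 and (7.2) now yield

$$\mathbb E\theta_j^4\le\sup_W\mathbb E\Psi_W+\mathbb E\sup_W|\Psi_W-\mathbb E\Psi_W|\le\mathrm C\sqrt{\log d}\;\,\mathbb E\,\theta_{j-1}^{1/(8j)} .$$

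Jensen's inequality and the induction hypothesis finish the proof. ∎

**7.4. Proof of Theorem 2.** For $W\in\mathcal W_j$,

$$\partial_x\operatorname{trace}W=\psi'(g_x)\sum_{W=W'DW''}(W''W')_{xx}.$$

Lemma 8 with $Z=I$ shows that (7.1) applies to these diagonals. By Proposition 4 and Lemma 9,

$$\mathbb E\sup_{W\in\mathcal W_j}|\operatorname{trace}W-\mathbb E\operatorname{trace}W|\le\mathrm Cd^{1-\mathrm c}. \tag{7.5}$$

The constants depend on $\psi$ only through a bound on $\|\psi'\|_\infty$.

Realize the Bernoulli set as $T=\{x:g_x\le z\}$. Given $t>0$, choose $\psi$ with $\|\psi'\|_\infty\le2/t$ that agrees with $\mathbf 1_{(-\infty,z]}$ outside an interval of length $t$. Then $\mathbb E\operatorname{rank}(Q_T-D)\le td$. For every $\Omega$,

$$|\operatorname{trace}(P_\Omega Q_T)^j-\operatorname{trace}(P_\Omega D)^j|\le j\operatorname{rank}(Q_T-D).$$

Since $(P_\Omega D)^j\in\mathcal W_j$, the expectation in Theorem 2 is at most $2jtd+\mathrm C(j,t)\,d^{1-\mathrm c}$. The number $t$ is arbitrary. ∎

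## 8. A ZERO–ONE LAW ON COUNTABLE GROUPS

Theorem 3 is easiest to prove in a limit where small singular values become exact kernels. This section studies those kernels.

**8.1. Dimension counting.** Consider a von Neumann algebra with a faithful normal tracial state $\tau$. We write $P\wedge P'$ for the projector onto the intersection of two ranges. The trace acts as a dimension:

$$\tau(P\wedge P')+\tau(P\vee P')=\tau(P)+\tau(P').$$

Fix a projector $Q$. For each projector $P$, define

$$K(P)=P\wedge Q^\perp,\qquad K'(P)=P^\perp\wedge Q .$$

The dimension identity shows that

$$r(P):=\tau(P)-\tau(K(P))=\tau(Q)-\tau(K'(P)). \tag{8.1}$$

This number is the trace of the support projector of $PQP$, so it is a normalized rank. The two expressions in (8.1) imply that

$$0\le r(P)-r(P_0)\le\tau(P-P_0)\qquad\text{when }P_0\le P. \tag{8.2}$$

Consequently, the traces of $K$ and $K'$ also change by at most $\tau(P-P_0)$.

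Let $\mathcal B$ be an abelian von Neumann subalgebra, with trace-preserving conditional expectation $E_{\mathcal B}$. We say that $\mathcal B$ *separates* the projectors $K$ and $K'$ if some projector $A\in\mathcal B$ satisfies $K\le A$ and $K'\le A^\perp$. This holds whenever

$$\tau\big(E_{\mathcal B}(K)\,E_{\mathcal B}(K')\big)=0 . \tag{8.3}$$

Indeed, the support $A$ of $E_{\mathcal B}(K)$ then satisfies $\tau(KA^\perp)=\tau(K'A)=0$.

**8.2. Separation by torsion.** Let $\Gamma$ be a countable abelian group with torsion subgroup $\Gamma_{\mathrm t}$. Let $T\subset\Gamma$ be a Bernoulli set of density $p\in(0,1)$, and put $Q=Q_T$.

The projector $Q$ and the translations $S_x$ generate a von Neumann algebra $\mathcal N(\Gamma)$ of translation-equivariant random operators on $\ell_2(\Gamma)$. Its trace is $\tau(X)=\mathbb E\langle Xe_0,e_0\rangle$. A measurable set $\Omega\subset\widehat\Gamma$ gives a convolution projector $P_\Omega$ of trace $|\Omega|$.

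The range of $K(P_\Omega)$ consists of the functions that have spectrum in $\Omega$ and vanish on $T$. The range of $K'(P_\Omega)$ consists of the functions that have spectrum outside $\Omega$ and are supported on $T$.

**Lemma 10.** *For every measurable $\Omega$, the algebra $\mathcal B$ generated by $\{S_x:x\in\Gamma_{\mathrm t}\}$ separates $K=K(P_\Omega)$ and $K'=K'(P_\Omega)$.*

*Proof.* Fix $\varepsilon>0$. Choose a compact set $\Omega_-$ and an open set $\Omega_+$ with $\Omega_-\subset\Omega\subset\Omega_+$ and $|\Omega_+\setminus\Omega_-|\le\varepsilon$.

Let $V(T)$ be the space of functions in $\ell_2(\Gamma)$ that vanish on $T\setminus\Gamma_{\mathrm t}$ and have spectrum in some compact subset of $\Omega_+$. Let $L(T)\subset\ell_2(\Gamma_{\mathrm t})$ be the closure of the space of their restrictions to $\Gamma_{\mathrm t}$.

The projector onto $L(T)$ is measurable in $T$. To see this, exhaust $\Omega_+$ by a sequence of compact sets, each in the interior of the next. Intersections, closures of ranges, and increasing limits all preserve measurability.

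*The space $L(T)$ is unchanged by finite modifications of $T$.* It suffices to show that $L(T)\subset L(T\cup J)$ for each finite $J\subset\Gamma\setminus\Gamma_{\mathrm t}$. Every $y\in J$ has infinite order, and $\mathbb R$ is divisible. So there is a homomorphism $\lambda_y:\Gamma\to\mathbb R$ with $\lambda_y(y)=1$. For small $t>0$, define

$$w(x)=\prod_{y\in J}\frac{e^{it\lambda_y(x)}-e^{it}}{1-e^{it}} .$$

This function equals one on $\Gamma_{\mathrm t}$ and zero on $J$. It is a combination of finitely many characters, all of which approach the trivial character as $t\to0$. Given $f\in V(T)$, we thus have $wf\in V(T\cup J)$ for small $t$. The functions $f$ and $wf$ agree on $\Gamma_{\mathrm t}$, which proves the claim.

By Kolmogorov's zero–one law, $L(T)$ almost surely equals a deterministic space $L$. This space is invariant under translation by $\Gamma_{\mathrm t}$, because the law of $T$ is. Its projector is therefore a convolution on $\Gamma_{\mathrm t}$. Let $A\in\mathcal B$ be the same convolution, acting on each coset of $\Gamma_{\mathrm t}$ in $\Gamma$.

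Every $f$ in the range of $K(P_{\Omega_-})$ belongs to $V(T)$, so its restriction to $\Gamma_{\mathrm t}$ lies in $L$. By stationarity, the corresponding statement holds almost surely on every coset. Hence $K(P_{\Omega_-})\le A$.

Next, let $u$ lie in the range of $K'(P_{\Omega_+})$, and let $f\in V(T)$. Their spectra are disjoint, so $\langle f,u\rangle=0$. The product $f\bar u$ vanishes outside $\Gamma_{\mathrm t}$. It follows that the restriction of $u$ to $\Gamma_{\mathrm t}$ is orthogonal to $L$. By stationarity again, $K'(P_{\Omega_+})\le A^\perp$.

The remark after (8.2) now gives $\tau(KA^\perp)\le\varepsilon$ and $\tau(K'A)\le\varepsilon$. Therefore,

$$\tau\big(E_{\mathcal B}(K)E_{\mathcal B}(K')\big)\le\tau\big(E_{\mathcal B}(K)A^\perp\big)+\tau\big(E_{\mathcal B}(K')A\big)\le2\varepsilon .$$

The left-hand side does not depend on $\varepsilon$, so (8.3) holds. ∎

**8.3. Proof of Theorem D.** When $\Gamma$ is torsion-free, the only projectors in $\mathcal B$ are $0$ and $I$. Lemma 10 then says that $K=0$ or $K'=0$. By (8.1), $\tau(K)-\tau(K')=|\Omega|-p$. Hence

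$$\tau(K)=\max\{|\Omega|-p,\,0\}.$$

The event $\{K\ne0\}$ is translation invariant and $\Gamma$ is infinite, so this event has probability zero or one. ∎

## 9. TRANSFERENCE TO FINITE GROUPS

We prove Theorem 3 by contradiction. Suppose that it fails for some $\varepsilon>0$. For each $n$, there are then a group $G_n$ of order $d_n$, a set $\Omega_n$, and a density $p_n$ such that

$$\mathbb E\operatorname{rank}_{1/n}F_{T\Omega_n}<\mathbb E\operatorname{rank}F_{TA}+|\Omega_n\setminus A|-\varepsilon d_n\quad\text{for all }n\text{-periodic }A. \tag{9.1}$$

Taking $A=\widehat G_n$ shows that $p_n>\varepsilon$. At least $|\Omega_n|-|G_n\setminus T|$ singular values of $F_{T\Omega_n}$ equal one, so taking $A=\emptyset$ shows that $p_n<1-\varepsilon$.

**9.1. The limit object.** All limits in $n$ are taken along a fixed nonprincipal ultrafilter. Let $p=\lim p_n$, and let $\mathbf G$ be the ultraproduct of the groups $G_n$.

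The $d_n\times d_n$ matrix-valued functions of $T$ form an algebra with trace $\tau_n=d_n^{-1}\mathbb E\operatorname{trace}$. Let $\mathcal M$ be the tracial ultraproduct of these algebras [BO08, App. A]. It consists of the norm-bounded sequences $(X_n)$, modulo those with $\lim\tau_n(X_n^*X_n)=0$. It is a von Neumann algebra with faithful normal trace $\tau=\lim\tau_n$.

Let $Q\in\mathcal M$ be the class of the projectors $Q_T$. We use three abelian von Neumann subalgebras, $\mathcal A_{\mathrm t}\subset\mathcal A_0\subset\mathcal A$.

* The algebra $\mathcal A$ is the ultraproduct of the algebras of deterministic convolutions. By rounding symbols to zero or one, each of its projectors can be represented by a sequence of frequency sets.
* The algebra $\mathcal A_0$ is generated by the translations $S_x$ with $x\in\mathbf G$. These form an orthonormal basis of $L_2(\mathcal A_0,\tau)$.
* The algebra $\mathcal A_{\mathrm t}$ is generated by the translations of finite order.

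The algebra $\mathcal A_0$ records only the large Fourier coefficients of a frequency set. The next lemma lets us dispose of the remaining coefficients.

**9.2. Separation by translations.**

**Lemma 11.** *For every projector $P\in\mathcal A$, the algebra $\mathcal A_0$ separates $K(P)$ and $K'(P)$.*

*Proof.* Put $B=(P^\perp+Q)/2$. As $\ell\to\infty$, the spectral theorem gives $(I-B)^\ell\to K(P)$ and $B^\ell\to K'(P)$ in $L_2(\tau)$. In view of (8.3), it is enough to prove that

$$\big|\tau\big(E_{\mathcal A_0}((I-B)^\ell)\;E_{\mathcal A_0}(B^\ell)\big)\big|\le4\ell^{-1/2}. \tag{9.2}$$

Fix $\ell$, and represent $P$ by convolution projectors. On the group $G_n$, suppressing the index $n$, define

$$f(T)=(I-B)^\ell e_0,\qquad u(T)=B^\ell e_0 .$$

These vectors have norm at most one. By translation invariance, $\tau_n(S_x^*(I-B)^\ell)=\mathbb Ef_x$, and similarly for $u$. By Parseval's identity, the trace in (9.2) equals

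$$\sum_{x\in\mathbf G}\lim_n\ \mathbb Ef_x\,\overline{\mathbb Eu_x}. \tag{9.3}$$

*Step 1: Local orthogonality.* Since $t(1-t)^{2\ell}\le1/(2\ell)$ on $[0,1]$,

$$\|P^\perp f\|_2^2+\|Q_Tf\|_2^2\le1/\ell,\qquad\|Pu\|_2^2+\|Q_T^\perp u\|_2^2\le1/\ell .$$

Let $T'$ be any set that agrees with $T$ outside a set $J$. Splitting the inner product according to $P$ gives $|\langle f(T),u(T')\rangle|\le2\ell^{-1/2}$. Splitting according to $T$ gives the same bound for the part of the inner product outside $J$. Therefore,

$$\Big|\sum_{x\in J}f_x(T)\,\overline{u_x(T')}\Big|\le4\ell^{-1/2}. \tag{9.4}$$

*Step 2: Each $f_x$ essentially depends on few coordinates.* The entry $f_x$ is a multilinear polynomial of degree at most $\ell$ in the indicators of $T$. It is bounded by one on the discrete cube, and hence on the solid cube. Let $\Delta_yf_x$ be its change when coordinate $y$ is flipped.

Start from any vertex, and consider the segment along which all coordinates with $\operatorname{Re}\Delta_yf_x>0$ are flipped simultaneously. Markov's inequality for the derivative of a polynomial bounds the sum of these real parts by $2\ell^2$. Negative real parts and imaginary parts are handled in the same way. Thus $\sum_y|\Delta_yf_x|\le8\ell^2$.

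For polynomials of degree at most $\ell$, hypercontractivity bounds the $L_2$ norm by $\mathrm C(\ell,\varepsilon)$ times the $L_1$ norm, because $p_n\in[\varepsilon,1-\varepsilon]$ [OD14, Ch. 10]. It follows that

$$\sum\nolimits_y\big(\mathbb E|\Delta_yf_x|^2\big)^{1/2}\le\mathrm C(\ell,\varepsilon).$$

Let $J(x,j)$ index the $j$ largest terms of this sum. The squares of the other terms add up to at most $\mathrm C/j$. By the Efron–Stein inequality, $f_x$ is within $L_2$ distance $\mathrm Cj^{-1/2}$ of a function of $T\cap J(x,j)$. For $x\in\mathbf G$, these sets determine a subset of $\mathbf G$ with at most $j$ elements, which we also call $J(x,j)$.

*Step 3: Resampling.* For $x\in\mathbf G$, put $a_x^2=\lim_n\mathbb E|f_x|^2$ and $b_x^2=\lim_n\mathbb E|u_x|^2$. Both families have sum at most one. In particular, $\{x:a_x>0\}$ is countable. Choose an increasing sequence of finite sets $J\subset\mathbf G$ whose union contains each such $x$ and all of its sets $J(x,j)$.

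For each $J$ in the sequence, form $T'$ by resampling the coordinates of $T$ in $J$. Then $T'$ has the law of $T$ and is independent of $T\cap J$. By Step 2, as $J$ increases,

$$\lim_n\ \mathbb E\big[f_x(T)\overline{u_x(T')}\big]\ \longrightarrow\ \lim_n\ \mathbb Ef_x\,\overline{\mathbb Eu_x}.$$

The left-hand side is bounded in modulus by the summable family $a_xb_x$. Take expectations in (9.4), pass to the limit in $n$, and then apply dominated convergence as $J$ increases. This bounds the modulus of (9.3) by $4\ell^{-1/2}$. ∎

**Corollary 12.** *For every projector $P\in\mathcal A$, the algebra $\mathcal A_{\mathrm t}$ separates $K(P)$ and $K'(P)$.*

*Proof.* Let $\Sigma\in\mathcal A_0$ be a separating projector from Lemma 11. Then $K(P)\le K(\Sigma)$ and $K'(P)\le K'(\Sigma)$.

The expansion of $\Sigma$ in translations has countably many nonzero terms. So $\Sigma$ lies in the algebra generated by the translations from a countable subgroup $\Gamma\le\mathbf G$.

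For $x\in\Gamma$ and finite $J\subset\Gamma$,

$$\tau\Big(S_x\prod_{y\in J}S_yQS_y^*\Big)=p^{|J|}\,\mathbf 1_{\{x=0\}} .$$

The same formula holds in $\mathcal N(\Gamma)$, and every word in the generators reduces to this form. Hence the algebra generated in $\mathcal M$ by $Q$ and $\{S_x:x\in\Gamma\}$ is isomorphic to $\mathcal N(\Gamma)$, with the generators and the trace preserved. Apply Lemma 10 to $\Sigma$. ∎

**9.3. Proof of Theorem 3.** Let $P\in\mathcal A$ be the class of the projectors $P_{\Omega_n}$. Let $P_0$ be the smallest projector in $\mathcal A$ that dominates $K(P)$. Then $P_0\le P$ and $K(P_0)=K(P)$, so

$$r(P)=r(P_0)+\tau(P-P_0).$$

Corollary 12, applied to $P_0$, gives a projector $A\in\mathcal A_{\mathrm t}$ with $K(P_0)\le A$ and $K'(P_0)\le A^\perp$.

The first relation and the minimality of $P_0$ imply that $P_0\le A$. Thus $\tau(PA^\perp)\le\tau(P-P_0)$. The second relation implies that $K'(P_0)\le K'(A)$. Thus $r(A)\le r(P_0)$ by (8.1). Together, these facts give

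$$r(P)\ge r(A)+\tau(PA^\perp).$$

Finitely many torsion elements of an abelian group generate a finite subgroup. We can therefore find a finite subgroup $H\le\mathbf G$ and a projector $A'$ in the span of $\{S_x:x\in H\}$ with $\tau(|A-A'|)\le\varepsilon/4$. By (8.2),

$$r(P)\ge r(A')+\tau(P(A')^\perp)-\varepsilon/2. \tag{9.5}$$

For all $n$ in some member of the ultrafilter, $H$ is represented by an isomorphic subgroup of $G_n$. On that subgroup, the coefficients of $A'$ define a projector $P_{A_n}$, where $A_n$ is $|H|$-periodic. The diagonal blocks of $P_{A_n}Q_TP_{A_n}$ come from a fixed finite list, so their nonzero eigenvalues stay away from zero. It follows that

$$r(A')=\lim_n\frac{\mathbb E\operatorname{rank}F_{TA_n}}{d_n},\qquad\tau(P(A')^\perp)=\lim_n\frac{|\Omega_n\setminus A_n|}{d_n}.$$

Finally, let $h:[0,1]\to[0,1]$ be continuous and vanish near zero. Then

$$\lim_n d_n^{-1}\,\mathbb E\operatorname{rank}_{1/n}F_{T\Omega_n}\ge\tau(h(PQP)).$$

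The supremum of the right-hand side over all such $h$ is $r(P)$. These limits and (9.5) contradict (9.1) with $A=A_n$. ∎
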